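# On Universal Value Functions and the Speed of the Moment Approach to State-Constrained Discounted Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming approach represents the value function of a polynomial discounted optimal control problem as an upper envelope of polynomial subsolutions. We determine which functions arise in this way. In the first part, we construct one linear system, with polytopic constraints and a linear cost, whose value function contains every lower semicontinuous convex function $[0,1]^d\to[0,1]$ as an affine slice. Every lower semicontinuous function $[0,1]^d\to[0,1]$ occurs as a quadratic slice. The slices with rational coefficients are exactly the lower semicomputable ones. The infinite horizon plays no role, since the constraints force the system to complete an infinite computation by time one. In the second part, we show that the moment-sum-of-squares hierarchy converges arbitrarily slowly on this problem, and we find its exact worst-case rate for rational data. A bilinear extension carries the universality over to a full-dimensional set of initial states.

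## I. Introduction

We consider deterministic optimal control problems (OCPs) with polynomial data, discounted cost and state constraints. Such a problem can be embedded in a linear program (LP) over occupation measures [2], [3], which in turn is approximated by a hierarchy of semidefinite programs [4]. Kamoutsi, Sutter, Mohajerin Esfahani and Lygeros [1] proved that, in the absence of a relaxation gap, the embedding is exact and the hierarchy converges to the value. They need no hypothesis on how the value reacts to a perturbation of the constraints. The value function is therefore the upper envelope of the polynomial subsolutions to the Hamilton-Jacobi-Bellman equation. In particular it is lower semicontinuous (l.s.c.), and for rational data an algorithm approximates it from below.

In this work, we ask for the converse: does the value function have to satisfy anything else? One might expect so, since the data are semialgebraic and the discount suppresses the distant future. Further structure is also what an error bound would need. The rates in [5], [6] assume regularity of the value function, and it is natural to ask what remains of them under the assumptions of [1] alone.

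Several negative results are related to this question. The order at which the hierarchy becomes exact is unbounded over a simple family of static problems [7]. Polynomial flows on compact sets can simulate Turing machines in infinite time [8], and discontinuous systems can do so in finite time [9]. For discrete-time linear dynamics, undecidability has been obtained from nonconvex control sets [10], from integer variables [11] and from the nonlinear feedback of model predictive control [12]. Continuous-time linear reachability without state constraints is studied in [13]. To our knowledge, no earlier work characterizes the value functions, or shows that a convex linear problem on a bounded time interval can have an uncomputable value.

**Contribution.** We show that nothing else is satisfied, apart from convexity when the problem is convex (Theorem III.1). A single linear OCP realizes all the candidate functions, and it does so on the time interval $[0,1]$. On this OCP the hierarchy is slower than any prescribed rate (Theorem IV.1). For rational data, its worst-case error is asymptotic to the error of an approximation from below of Chaitin's number $\Omega$ (Theorem IV.2). Theorem IV.3 treats full-dimensional sets of initial states, and hence the averaged LP of [1].

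We borrow the Cantor encoding of stacks from [14] and the idea of geometrically shrinking time steps from [9]. That a bound on a spline can force a bang-bang derivative is familiar from Landau's problem [15]. Theorem IV.2 uses the limit theorem of Barmpalias and Lewis-Pye [16]. The new step is to make *convex* constraints enforce an infinite computation in bounded time, while real parameters pass through it affinely. The dimension of our system is large, and we make no attempt to reduce it.

**Basic definitions and notations.** A polynomial, a polytope or an OCP is *rational* if the numbers defining it, including the discount factor, are rational. A function on $[0,1]^d$ is *lower semicomputable* if it is the pointwise supremum of a computable sequence of rational polynomials. This agrees with the usual notion, by the Weierstrass theorem. A real number is *left-c.e.* if it is the limit of a computable increasing sequence of rationals. We use the Tarski-Seidenberg theorem, and the fact that a semialgebraic function of one variable has finitely many discontinuities [17]. For a probability vector $u$ on a finite set and a function $\psi$ on that set, $\langle u,\psi\rangle$ is the mean of $\psi$. We set $\min\emptyset=\inf\emptyset=+\infty$.

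## II. Problem Statement

Let $X\subset\mathbb R^n$, $U\subset\mathbb R^m$ and $\lambda>0$. The value function is

$$
V_X(x_0):=\inf_{u(\cdot)}\int_0^\infty e^{-\lambda t}g(x(t),u(t))\,dt,\qquad \dot x=f(x,u),\quad x(0)=x_0. \tag{1}
$$

The infimum is over *admissible* controls, that is, measurable $u:[0,\infty)\to U$ with $x(t)\in X$ for all $t$.

**Assumption II.1 (Control model).**

- (A1) $f$ and $g$ are polynomial. The set $X\times U=\{q_1\ge0,\dots,q_N\ge0\}$ is compact, the $q_i$ are polynomials, and one of them defines a ball.
- (A2) $\lambda$ exceeds the Lipschitz constant of $f$ in $x$ on $\operatorname{conv}(X)\times U$.
- (A3) Allowing relaxed controls does not lower the value at any state that has an admissible control.

Composing $f$ and $g$ with the projection onto $\operatorname{conv}(X)$ makes them bounded and globally Lipschitz in $x$ without changing (1). The hypotheses of [1] then hold. Condition (A3) is automatic when $U$ is convex and $f,g$ are affine in $u$, as in all the problems constructed below.

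Let $A\phi:=\lambda\phi-\nabla\phi\cdot f$. The relaxation of order $r$ is

$$
\mathcal J_r^*(x_0):=\sup\Big\{\phi(x_0):\ \deg\phi\le2r,\ \ g-A\phi=\sigma_0+\sum_i\sigma_iq_i\Big\}, \tag{2}
$$

where the $\sigma_i$ are sums of squares (s.o.s.) and every summand has degree at most $2r$. In [1] the degree bound is placed on the polynomials $Ax^\alpha$. The two conventions have the same limit, and they coincide for the linear problem of Section III.

**Theorem II.1 ([1, Thms. III.1 and IV.1]).** *Under Assumption II.1, $\mathcal J_r^*(x_0)\uparrow V_X(x_0)$ for every $x_0$ that has an admissible control.*

This gives three necessary conditions on a slice of the value function.

**Proposition II.1.** *Let Assumption II.1 hold, and let $\iota:[0,1]^d\to X$ be a polynomial map such that $W:=V_X\circ\iota$ is finite. Then $W$ is l.s.c. If the OCP and $\iota$ are rational, $W$ is lower semicomputable. If $f,g,\iota$ are affine and $X,U$ are convex, $W$ is convex.*

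*Proof.* Every polynomial $\phi$ with $A\phi<g$ on $X\times U$ satisfies $\phi\le V_X$, by integration along trajectories. A feasible point of (2) can be turned into a rational polynomial of this kind by subtracting a small constant and perturbing its coefficients. By Theorem II.1, $W$ is the supremum of the functions $\phi\circ\iota$ over these rational $\phi$. For rational data they can be enumerated, by the Tarski-Seidenberg theorem. The last claim follows by taking convex combinations of trajectories. ∎

## III. A Universal Linear Problem

The conditions of Proposition II.1 are also sufficient.

**Theorem III.1 (Converse).** *Let $d\ge1$ and let $\lambda>1$ be rational. There is a rational OCP satisfying Assumption II.1, with $f(x,u)=Fx+Gu$, a linear cost $g$ and polytopes $X,U$, such that the following hold for every $W:[0,1]^d\to[0,1]$.*

*(a) $W=V_X\circ\iota$ for some affine map $\iota$ if and only if $W$ is l.s.c. and convex.*

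*(b) $W=V_X\circ\iota$ for some polynomial map $\iota$ if and only if $W$ is l.s.c. Degree two suffices.*

*(c) In (a) and (b), $\iota$ can be taken rational if and only if, in addition, $W$ is lower semicomputable.*

*For the maps $\iota$ that we construct, the values do not change if the cost and the constraints are cut off at any time $T\ge1$. Only the scale of $g$ depends on $\lambda$.*

The proof has three stages. We describe a machine that checks a list of linear inequalities. We then display its run as pulses on shrinking time intervals. Finally, we show that polytopic constraints force the control to produce these pulses.

Put $D:=d+1$ and

$$
\mathcal C:=\Big\{\sum_{i\ge1}3\delta_i4^{-i}:\delta_i\in\{0,1\}\Big\}\subset[0,\tfrac14]\cup[\tfrac34,1].
$$

A point $a\in\mathcal C$ is a stack of bits with $\operatorname{top}a:=\delta_1$. Pushing a bit $\delta$ is the map $a\mapsto(a+3\delta)/4$. Popping a top bit $\delta$ is the map $a\mapsto4a-3\delta$.

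**Definition III.1.** A *machine* has a finite state set $S$, stacks $a_1,a_2,a_3\in\mathcal C$ and real registers $y=(y_0,\dots,y_{D+2})$. The register $y_0$ is constant, and

$$
\begin{aligned}
s(k+1)&=\nu\big(s(k),\operatorname{top}a_1(k),\operatorname{top}a_2(k),\operatorname{top}a_3(k)\big),\\
a_i(k+1)&=\alpha_{s(k),i}(a_i(k)),\qquad 1\le i\le 3,\\
y_i(k+1)&=\Lambda_{s(k),i}(y(k)),\qquad 1\le i\le D+2.
\end{aligned}
$$

Here $\nu:S\times\{0,1\}^3\to S$, and the $\alpha_{s,i}$ and $\Lambda_{s,i}$ are rational affine functions. The machine starts in a state $s_0$, with stacks $(0,0,a)$ and with $y(0)=(\eta,\xi,0,0)$. We call $a\in\mathcal C$ the *code*. The code *accepts* $(\eta,\xi)\in[0,1]\times[0,1]^D$ if $y(k)\in[0,1]^{D+3}$ for all $k$. A state is *idle* if it leaves $y$ unchanged.

The states and the stacks depend only on the code, and not on $(\eta,\xi)$.

**Lemma III.1.** *There is a machine with the following property. For every sequence $(\ell_j)$ of rational affine functions on $\mathbb R^D$, some code accepts exactly the pairs with $\eta\ge\sup_j\ell_j(\xi)$. If the sequence is computable, a rational such code can be computed from a program for it. Moreover, $s(0)=s_0$ and $s(1)=s_1$ are fixed idle states that never recur.*

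*Proof.* Consider the following finite set of instructions:

- do nothing;
- load $1$, or one of $y_0,\dots,y_D$, into $y_{D+1}$;
- halve $y_{D+1}$;
- set $y_{D+2}$ to zero;
- add $y_{D+1}$ to $y_{D+2}$, or subtract it.

Write $\eta\ge\ell_j(\xi)$ as $c+\sum_{i=0}^Dc_iy_i\ge0$ with integer coefficients, and choose $q$ with $2^q\ge|c|+\sum|c_i|$. Clear $y_{D+2}$. Then accumulate in it $2^{-q}$ times the left-hand side, performing all additions before all subtractions. The registers stay in $[0,1]$ if and only if the inequality holds. Concatenating these blocks gives the required sequence of instructions.

A Turing machine can be run on the first two stacks, with the third as an input stream. To pop, it reads the top bit in one step and removes it in the next. Take a universal machine that reads $1^e0$ from the stream and runs the $e$-th program with the rest of the stream as an oracle. Whenever the program outputs an instruction, the machine spends one step in a state that performs it. All other states are idle, and we prepend two new idle states $s_0,s_1$.

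Every infinite sequence of instructions is then executed for some code. For a computable sequence, the stream can be $1^e000\cdots$, which is a rational code. ∎

We fix this machine. For $k\in\mathbb Z$ let $t_{2k}:=1-2^{-k}$, and let $t_{2k+1}$ be the midpoint of $t_{2k}$ and $t_{2k+2}$. We call $I_m:=[t_m,t_{m+1})$ a *slot* and $K_k:=I_{2k}\cup I_{2k+1}$ a *frame*. The frames $K_0,K_1,\dots$ partition $[0,1)$, and $|K_k|=2^{-k-1}$.

Step $k$ of the machine will be displayed during $K_k$. Put $a_0(k):=\frac12$ for all $k$. Let $\mathcal B:=S\sqcup(\{0,1,2,3\}\times\{1,\frac12\})$ be the set of *channels*, and give them the widths

$$
w_s(k):=\mathbf 1[s(k)=s],\qquad w_{(i,\theta)}(k):=\theta\,a_i(k).
$$

The *reference signal* $\chi^*:[0,1)\to\{0,1\}^{\mathcal B}$ is defined as follows. In each of the two slots of $K_k$, the component $\chi_b^*$ equals $1$ on the initial fraction $w_b(k)$ of the slot and $0$ afterwards.

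The next lemma says that the first two moments of each pulse can be read off the previous frame, by a rule that does not depend on $k$.

**Lemma III.2 (Transfer of moments).** *For each $b\in\mathcal B$ and $\sigma\in\{0,1\}$ there are functions $\Phi^0_{b,\sigma},\Phi^1_{b,\sigma}:\{0,1\}^{\mathcal B}\to\mathbb Q$ such that, for every code, every $k\ge0$ and every affine $\ell:\mathbb R\to\mathbb R$,*

$$
\int_{I_{2k+2+\sigma}}\ell\,\chi_b^*\,dt=\int_{I_{2k}}\ell\,\Phi^0_{b,\sigma}(\chi^*)\,dt+\int_{I_{2k+1}}\ell\,\Phi^1_{b,\sigma}(\chi^*)\,dt. \tag{3}
$$

*Proof.* The identity is invariant under affine changes of time. We may therefore assume that $I_{2k}=[0,1)$ and $I_{2k+1}=[1,2)$, and that the slot on the left is $[c,c+\frac12)$ with $c=2+\sigma/2$.

For any $\Phi^0,\Phi^1$, evaluate the right-hand side at $\ell=1$ and at $\ell=t$. This gives an $\mathbb R^2$-valued function of the configuration $(s,a_1,a_2,a_3)$ at step $k$. These functions form a vector space $\mathcal L$ over $\mathbb Q$. Since $\chi_s^*$ is constant on the frame, $\mathcal L$ is closed under multiplication by rational-valued functions of $s$.

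Suppose that a function of $\chi^*$ has mass $\mu_0$ and first moment $\mu_1$ on $[0,1)$. It repeats on $[1,2)$, so $\mathcal L$ contains $(\mu_0,\mu_1)$ and $(\mu_0,\mu_1+\mu_0)$, and hence $(0,\mu_0)$. We apply this three times.

- The constant $1$ gives $(1,\frac12)$ and $(0,1)$, and hence $(1,0)$.
- The channels $(i,1)$ and $(i,\frac12)$ give $(0,a_i)$, $(a_i,a_i^2/2)$ and $(a_i/2,a_i^2/8)$, and hence $(0,a_i^2)$ and $(a_i,0)$.
- On $[0,1)$, the difference $\chi^*_{(0,1)}-\chi^*_{(0,1/2)}$ is the indicator of $[\frac14,\frac12)$. On that interval $\chi^*_{(i,1)}=\operatorname{top}a_i$ for $i=1,2,3$. So for each $s'\in S$, some function of $\chi^*$ equals $w_{s'}(k+1)\mathbf 1_{[1/4,1/2)}$ on $[0,1)$. This gives $(0,w_{s'}(k+1))$ and $(w_{s'}(k+1),0)$.

The left-hand side of (3) has moments $(w/2,\ cw/2+w^2/8)$, where $w=w_b(k+1)$. If $b\in S$, then $w^2=w$. Otherwise, $w$ is an affine function of one $a_i$ with rational coefficients depending on $s$. In both cases this pair belongs to $\mathcal L$. ∎

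We now define the control system. A *mode* is a tuple $(j',\chi,p,\beta)$, where

$$
j'\in\{0,1,2,3,*\},\quad \chi\in\{0,1\}^{\mathcal B},\quad p=(p_0,\dots,p_{D+2})\in\{0,1\}^{D+3},\quad\beta\in\{0,1\}.
$$

We call $j'$ the *phase*, and phases other than $*$ are taken modulo $4$. The control set $U$ is the simplex of probability vectors on the modes. For $j\in\{0,1,2,3\}$, $b\in\mathcal B$, $1\le i\le D+2$ and $l\in\{0,1\}$, the dynamics are

$$
\begin{gathered}
\ddot e_j=\langle u,\gamma_j\rangle,\qquad \ddot z_{b,j}=\langle u,\psi_{b,j}\rangle,\qquad \dot Y^\pm_{i,l}=\langle u,\varphi^\pm_{i,l}\rangle,\\
\dot\zeta=\langle u,2\beta\chi_{s_0}\rangle,\qquad \dot\zeta'=\langle u,p_0\rangle-\zeta .
\end{gathered}\tag{4}
$$

The state $x\in\mathbb R^n$ consists of these variables and the velocities $\dot e,\dot z$. Thus (4) has the form $\dot x=Fx+Gu$ with $\|F\|=1$. The functions $\gamma,\psi,\varphi$ vanish on modes of phase $*$. On the other modes they are defined as follows.

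*Clock.* For $j'=j-3,\ j-2,\ j-1,\ j$, the function $\gamma_j$ takes the respective values

$$
\big(\tfrac1{10},\tfrac1{10},-\tfrac75,1\big)\ \text{ if $j$ is odd},\qquad \big(\tfrac1{16},\tfrac1{16},-\tfrac{11}{16},1\big)\ \text{ if $j$ is even}. \tag{5}
$$

The slots $I_{m-3},\dots,I_m$ have lengths in the ratio $2:2:1:1$ for odd $m$, and $4:2:2:1$ for even $m$. Integrating (5) twice over these slots gives a $C^1$ function $B_m$ that is positive on $(t_{m-3},t_{m+1})$ and zero elsewhere. It is a quadratic B-spline. We put $e_j^*:=\sum_{m\equiv j}B_m$.

*Pulses.* Let $\sigma\in\{0,1\}$ be the parity of $j$, and let $\bar\jmath:=j+1-\sigma$. Set

$$
\psi_{b,j}:=\begin{cases}\chi_b,& j'=j,\\ -\Phi^0_{b,\sigma}(\chi),& j'=j-\sigma-2,\\ -\Phi^1_{b,\sigma}(\chi),& j'=j-\sigma-1,\\ 0,&\text{otherwise.}\end{cases}
$$

The *reference phase* on $I_m$ is $m\bmod4$. Let $z_{b,j}^*$ solve the second equation of (4) on $[0,1)$ with the reference phase and $\chi=\chi^*$. Its initial values are zero for $j=2,3$. For $j=0,1$ they are

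$$
z^*_{b,j}(0)=\int_{I_j}t\chi_b^*\,dt,\qquad \dot z^*_{b,j}(0)=-\int_{I_j}\chi_b^*\,dt .
$$

*Registers.* Let $\Lambda_i:=\sum_s\chi_s\Lambda_{s,i}(p)$, and set

$$
(\varphi^+_{i,l},\varphi^-_{i,l}):=\begin{cases}-(p_i,\ 1-p_i),&\lfloor j'/2\rfloor=l,\\ \tfrac12(\Lambda_i,\ 1-\Lambda_i),&\lfloor j'/2\rfloor\ne l.\end{cases}
$$

**Lemma III.3.** *There is an integer $M$, independent of the code, such that $|z^*_{b,j}|\le Me^*_{\bar\jmath}$ on $[0,1)$. The functions $e^*,z^*,\dot e^*,\dot z^*$ are bounded uniformly in the code and tend to zero as $t\uparrow1$.*

*Proof.* Call $[t_{2k-2},t_{2k+2}]$ a *window* for $j$ if $k\equiv\lfloor j/2\rfloor\pmod2$. Consecutive windows abut, and $e^*_{\bar\jmath}=B_{2k+1}$ on each of them.

By (3), $\ddot z^*_{b,j}$ is orthogonal to the affine functions on every window contained in $[0,1)$. Together with the choice of initial values, this shows that $z_{b,j}^*=\dot z_{b,j}^*=0$ at every window endpoint in $[0,1)$.

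Let $\Delta(t)$ be the distance from $t\in[0,1)$ to the nearest window endpoint. That endpoint lies in $[0,1)$, since the only window that meets $(0,1)$ and extends to negative times is $[-1,\frac12]$. Hence

$$
|z_{b,j}^*|\le\tfrac12\|\psi_{b,j}\|_\infty\Delta^2,\qquad |\dot z_{b,j}^*|\le\|\psi_{b,j}\|_\infty\Delta .
$$

The $B_{2k+1}$ are rescaled copies of one another, with the same nonzero second derivatives at their ends. So $e_{\bar\jmath}^*\ge c\Delta^2$ for some $c>0$, which gives $M$. The remaining claims follow because the lengths of the windows and of the supports of the $B_m$ tend to zero. ∎

Let $R\ge1$ be an integer that bounds the functions in Lemma III.3. The polytope $X$ is the subset of $[-R,R]^n$ on which

$$
e_j\ge0,\qquad |z_{b,j}|\le Me_{\bar\jmath},\qquad Y^\pm_{i,l}\ge0,\qquad\zeta'=0. \tag{6}
$$

We take the cost $g_0(u):=\langle u,p_0\chi_{s_1}\rangle\ge0$.

For a code $a$ and $\xi\in[0,1]^D$, define the initial state $x(a,\xi)\in X$ as follows. The variables $e,z$ and their velocities have their reference values at time zero, and

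$$
Y^+_{i,0}=\tfrac12y_i(0),\qquad Y^-_{i,0}=\tfrac12(1-y_i(0)),\qquad Y^\pm_{i,1}=\zeta=\zeta'=0 .
$$

The map $x(a,\xi)$ is a rational polynomial in $(a,\xi)$, and it is affine in $\xi$.

**Lemma III.4 (Forcing).** *If a trajectory starting at $x(a,\xi)$ satisfies (6) on $[0,1)$, then for almost every $t<1$ the vector $u(t)$ is carried by modes with the reference phase and with $\chi=\chi^*(t)$.*

*Proof.* We first treat the phase, by induction on $m\ge0$. Suppose that $(e,\dot e)=(e^*,\dot e^*)$ at $t_m$, and let $j=m\bmod4$. Since $e_j^*(t_{m+1})=0$ and $\ddot e_j^*=1$ on $I_m$,

$$
0\le e_j(t_{m+1})=\int_{I_m}(t_{m+1}-t)\big(\langle u,\gamma_j\rangle-1\big)\,dt .
$$

We have $\gamma_j\le1$, with equality only on modes of phase $j$. So $u$ is carried by these modes almost everywhere on $I_m$. Then $e=e^*$ on $I_m$, which completes the induction.

Now $e^*_{\bar\jmath}$ vanishes to second order at the window endpoints, and $z_{b,j}$ is $C^1$. By (6), $z_{b,j}=\dot z_{b,j}=0$ at those endpoints.

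We treat $\chi$ by induction on $k\ge0$. Suppose that the claim holds on $[0,t_{2k})$. Let $m\in\{2k,2k+1\}$ and $j=m\bmod4$. The difference $z_{b,j}-z^*_{b,j}$ vanishes with its derivative at $t_{2k}$, by the induction hypothesis. It also does so at $t_{2k+2}$, which is a window endpoint. On $K_k$ its second derivative is $(\langle u,\chi_b\rangle-\chi_b^*)\mathbf 1_{I_m}$, and this function is therefore orthogonal to all affine functions. If $\bar t$ is the end of the reference pulse in $I_m$, we obtain

$$
\int_{I_m}(t-\bar t)\big(\langle u,\chi_b\rangle-\chi_b^*\big)\,dt=0 .
$$

The integrand is nonnegative, because $0\le\langle u,\chi_b\rangle\le1$, while $\chi_b^*=1$ before $\bar t$ and $\chi_b^*=0$ after it. Hence $\langle u,\chi_b\rangle=\chi_b^*\in\{0,1\}$ almost everywhere on $I_m$, for every $b$. This proves the claim on $K_k$. ∎

**Proposition III.1.** *Consider (4) with constraints $X,U$ and cost $g_0$, on a horizon $T\in[1,\infty]$ and with discount $\lambda\ge0$. The optimal value at $x(a,\xi)$ is*

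$$
c_\lambda\min\{\eta\in[0,1]:\ a\text{ accepts }(\eta,\xi)\},\qquad c_\lambda:=\int_{1/2}^{3/4}e^{-\lambda t}dt .
$$

*Proof.* The accepted $\eta$ form a closed set, so the minimum is well defined.

Take an admissible control. By Lemma III.4, $\zeta$ is constant on $[\frac12,1)$, with a value $\eta\in[0,1]$. The constraint $\zeta'=0$ gives $\langle u,p_0\rangle=\zeta$ almost everywhere. Hence $g_0=\eta\mathbf 1_{K_1}$ on $[0,1)$, and the cost is at least $c_\lambda\eta$.

The sum $Y^+_{i,l}+Y^-_{i,l}$ has derivative $-1$ on the frames $K_k$ with $k\equiv l\pmod 2$, and derivative $\frac12$ on the others. By its initial value, it vanishes at the end of every frame with $k\equiv l$. Both summands are nonnegative, so both vanish there.

Let $\bar p(k)\in[0,1]^{D+3}$ be the mean of $\langle u,p\rangle$ over $K_k$. Integrate $\dot Y^+_{i,l}$ over $K_0$, and between consecutive zeros. Since $\Lambda_{s,i}$ is affine and $|K_{k+1}|=\frac12|K_k|$, this gives

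$$
\bar p_i(0)=y_i(0),\qquad \bar p_i(k+1)=\Lambda_{s(k),i}(\bar p(k))\qquad(i\ge1).
$$

Moreover, $\bar p_0(k)=\eta$ for $k\ge1$, and $s_0$ is idle. Thus $\bar p(k)=y(k)$ for $k\ge1$, and $(\eta,\xi)$ is accepted.

Conversely, let $(\eta,\xi)$ be accepted. For $t\in K_k$, let $u(t)$ be the product distribution under which:

- the phase and $\chi$ have their reference values;
- $\beta$ has mean $\eta$, and $p_0$ has mean $\eta\min(2t,1)$;
- $p_i$ has mean $y_i(k)$, for $i\ge1$.

Then $e=e^*$, $z=z^*$, $\zeta=\eta\min(2t,1)$ and $\zeta'=0$. The function $Y^+_{i,l}$ is affine on each frame. It equals $|K_k|y_i(k)$ at the start and $0$ at the end of each frame with $k\equiv l$. The same holds for $Y^-_{i,l}$, with $1-y_i(k)$ in place of $y_i(k)$.

By Lemma III.3 the trajectory stays in $X$, and all its coordinates except $\zeta$ tend to zero as $t\uparrow1$. For $t\ge1$, use modes of phase $*$ with $\chi=0$, giving $p_0$ the mean $\eta$. The state then rests and no further cost is incurred. The total cost is $c_\lambda\eta$. ∎

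*Proof of Theorem III.1.* Choose an integer $\kappa\ge1/c_\lambda$ and let $g:=\kappa g_0$. Assumption II.1 holds once a ball constraint is added to the description of $X\times U$. Necessity is Proposition II.1.

For sufficiency, put $W':=W/(\kappa c_\lambda)$, which takes values in $[0,1]$. Let $\pi(\xi):=(\xi,0)$ in case (a), and $\pi(\xi):=(\xi,|\xi|^2/d)$ in case (b). Let $(\ell_j)$ list the rational affine functions on $\mathbb R^D$ with $\ell_j\circ\pi<W'$ on $[0,1]^d$. We claim that

$$
\sup_j\ell_j\circ\pi=W' .
$$

In case (a), an l.s.c. convex function is the supremum of its affine minorants. In case (b), let $q<W'(\xi_0)$. By lower semicontinuity, $q-C|\xi-\xi_0|^2$ is a minorant of $W'$ for large $C$, and it is an affine function of $\pi(\xi)$. In both cases the minorant can be lowered slightly and then made rational. This proves the claim.

Let $a$ be the code given by Lemma III.1, and set $\iota(\xi):=x(a,\pi(\xi))$. Proposition III.1 gives $V_X\circ\iota=\kappa c_\lambda W'=W$, for every horizon $T\ge1$.

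Finally, suppose that $W=\sup_iP_i$ for a computable sequence of rational polynomials. By compactness, $\ell\circ\pi<W'$ holds if and only if there are rationals $c'<\kappa c_\lambda<c''$ and an integer $N'$ such that

$$
\max(c'\ell\circ\pi,\ c''\ell\circ\pi)<\max_{i\le N'}P_i\quad\text{on }[0,1]^d .
$$

This inequality is decidable, and $c_\lambda$ is computable. So the list $(\ell_j)$ can be chosen computable, and then $a$ and $\iota$ are rational. ∎

Proposition III.1 also applies with $\lambda=0$ and $T=1$, where the problem is a continuous linear program with constant rational coefficients. In particular, the value of such a program can be uncomputable. The same construction describes its feasible initial states.

**Corollary III.1.** *Let $X_1$ be the set of states of (4) that can be kept in $X$ during $[0,1]$. Every closed convex subset of $[0,1]^d$ is the preimage of $X_1$ under an affine map $[0,1]^d\to X$. Membership of a rational point in $X_1$ is undecidable.*

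*Proof.* Write the convex set as $\{\xi\in[0,1]^d:\ell_j(\xi,0)\le1\text{ for all }j\}$ with rational affine $\ell_j$, and apply Lemma III.1 and Proposition III.1. For the second claim, take $\ell_j\equiv2$ if a given Turing machine halts within $j$ steps, and $\ell_j\equiv0$ otherwise. ∎

## IV. Speed of the Moment-s.o.s. Hierarchy, Averaged Problems and Example

By *the linear problem* we mean the OCP of Theorem III.1, with $d=1$ unless another $d$ is specified. We first show that no rate can be added to Theorem II.1, even for this one convex problem and with a constant depending on $x_0$.

**Theorem IV.1 (Arbitrarily slow convergence).** *For every sequence $\varepsilon_r\to0$ with $0\le\varepsilon_r\le\frac14$, the linear problem has an initial state $x_0$ such that $V_X(x_0)=1$ and $\mathcal J_r^*(x_0)\le1-\varepsilon_r$ for all $r\ge1$.*

*Proof.* Let $E_i$ be the set of sums of at most $i$ distinct powers $2^{-k}$, $k\ge1$. It is closed. Define $W:=1-2^{-i}$ on $E_i\setminus E_{i-1}$, where $E_{-1}=\emptyset$, and $W:=1$ elsewhere on $[0,1]$. Then $W$ is l.s.c., so $W=V_X\circ\iota$ for a polynomial map $\iota$. Each $\mathcal J_r^*\circ\iota$ is semialgebraic and at most $W$.

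Choose $0=r_0<r_1<\cdots$ such that $\varepsilon_r\le2^{-i-2}$ for $r>r_i$. Starting from $\xi_0=0$ and $\Delta_0=[0,1]$, we construct points $\xi_i$ and nested closed intervals $\Delta_i$.

For all large $k$, the point $\xi_{i-1}+2^{-k}$ lies in $E_i\setminus E_{i-1}$ and in the interior of $\Delta_{i-1}$. Among these points, choose a point of continuity $\xi_i$ of $\mathcal J^*_{r_i}\circ\iota$. Since $\mathcal J^*_{r_i}(\iota(\xi_i))\le1-2^{-i}$, there is a closed interval $\Delta_i\subset\Delta_{i-1}\setminus E_{i-1}$, with $\xi_i$ in its interior, on which $\mathcal J_{r_i}^*\circ\iota\le1-2^{-i-1}$.

Take $\xi\in\bigcap_i\Delta_i$ and $x_0:=\iota(\xi)$. The point $\xi$ lies in no $E_i$, so $V_X(x_0)=1$. For $r_{i-1}<r\le r_i$,

$$
\mathcal J_r^*(x_0)\le\mathcal J^*_{r_i}(x_0)\le1-2^{-i-1}\le1-\varepsilon_r .\qquad ∎
$$

The same loss occurs under perturbation of the constraints. Let $X_\delta$ be the closed $\delta$-neighborhood of $X$. The Lipschitz dependence of $V_{X_\delta}$ on $\delta$, which [1] removes from the hypotheses of [2], can fail as badly as one likes.

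To see this, take $\ell_j\equiv1-2^{-j}$, and insert idle instructions so that the test of $\ell_{j+1}$ begins after a prescribed step $k_j$. Use the control in the proof of Proposition III.1 with $\eta=1-2^{-j}$, but freeze the means of the $p_i$ from frame $k_j$ on. Only the $Y^\pm$ are affected, and from then on they are $O(2^{-k_j})$. Therefore

$$
V_X(x_0)-V_{X_\delta}(x_0)\ge2^{-j}\qquad\text{for }\delta\ge C2^{-k_j},
$$

where $C$ is a fixed constant and $k_j$ may grow arbitrarily fast.

For rational data there are only countably many instances, and some of them are asymptotically slowest. Let $\Omega\in(0,1)$ be the halting probability of a universal prefix-free machine. It is left-c.e. and Martin-Löf random, and in particular uncomputable [18]. Fix a computable increasing sequence of rationals $\Omega_r\to\Omega$. We use the following result of [16]; see also [19].

> *If $\alpha_r$ is a computable increasing sequence of rationals with finite limit $\alpha$, then $(\alpha-\alpha_r)/(\Omega-\Omega_r)$ converges to a finite limit, which depends on $\alpha$ but not on the sequence.*

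**Theorem IV.2 (Worst-case rate for rational data).** *For every rational OCP satisfying Assumption II.1 and every rational $x_0$ with an admissible control, the limit*

$$
\lim_{r\to\infty}\frac{V_X(x_0)-\mathcal J_r^*(x_0)}{\Omega-\Omega_r}
$$

*exists and is finite. For the linear problem there is a rational $x_0$ at which $V_X(x_0)=\Omega$ and the limit is $1$. At this state:*

*(i) the error is eventually larger than any given computable decreasing sequence of rationals that tends to zero;*

*(ii) for every computable increasing $h:\mathbb N\to\mathbb N$, the errors at orders $h(r)$ and $r$ are asymptotically equal.*

*Proof.* Let $\varepsilon_r$ be a sequence as in (i). Both $-\varepsilon_r$ and $-2\varepsilon_r$ increase to zero, so the quoted result gives

$$
\varepsilon_r=o(\Omega-\Omega_r). \tag{7}
$$

For large $r$, the number $\mathcal J_r^*(x_0)$ is finite. By the Tarski-Seidenberg theorem it is algebraic and computable from $r$. Compute rationals $\alpha_r$ with

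$$
2^{-r}<\mathcal J_r^*(x_0)-\alpha_r<2^{1-r}.
$$

They increase to $V_X(x_0)$ by Theorem II.1. The first claim follows from the quoted result, since (7) allows us to replace $\alpha_r$ by $\mathcal J^*_r(x_0)$.

Theorem III.1(c), applied to the constant function $W\equiv\Omega$, gives a rational $x_0$ of value $\Omega$. Since the limit does not depend on the approximating sequence, it equals $1$. Now (i) follows from (7), and (ii) follows by using the sequence $\alpha_{h(r)}$. ∎

A convex function is locally Lipschitz in the relative interior of its domain. The discontinuous slices of the linear problem therefore meet the relative boundary of the feasible set, and one may wonder whether the phenomenon is confined to thin sets. Without convexity it is not.

**Theorem IV.3 (Full-dimensional version).** *For each $d$ there is $\lambda_0$ with the following property. For every rational $\lambda>\lambda_0$ and every l.s.c. $W:[0,1]^d\to[0,1]$, there is an OCP satisfying Assumption II.1, with bilinear dynamics, linear cost and state $(x,\xi,\tau,\rho)\in\mathbb R^{n+d+2}$, whose value function equals*

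$$
(1+\tau)^{-\lambda}\,W(\xi)\qquad\text{on}\quad X_0:=[-1,1]^n\times[0,1]^d\times[\tfrac12,1]^2 .
$$

*If $W$ is lower semicomputable, the OCP can be taken rational.*

*Proof.* Take the linear problem and the map $\iota$ of Theorem III.1(b), and write $X=\{Hx\le\mathbf h\}$. For a large integer $M'$, consider

$$
\dot x=Fx+Gu+\rho u',\qquad\dot\xi=0,\qquad\dot\tau=-(1+\tau),\qquad\dot\rho=u'',
$$

with cost $g(u)$ and controls $u\in U$, $\|u'\|_\infty\le M'$, $|u''|\le M'$. The state constraints are

$$
\begin{gathered}
\xi\in[0,1]^d,\qquad|\tau|\le1,\qquad0\le\rho\le1,\qquad\rho\tau\ge0,\\
|x-\iota(\xi)|^2\le M'^2\tau^2,\qquad Hx\le\mathbf h+M'\rho\mathbf 1 .
\end{gathered}
$$

Start in $X_0$. The variable $\tau$ crosses zero at the time $t^*=\log(1+\tau(0))$. Every admissible trajectory has $x(t^*)=\iota(\xi)$, and $\rho=0$ for $t>t^*$. From $t^*$ on it is therefore admissible for the linear problem. Since $g\ge0$, its cost is at least $e^{-\lambda t^*}W(\xi)$.

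For the reverse inequality, let $u$ be concentrated on the mode $(*,0,0,0)$ during $[0,t^*]$, so that $Gu=0$ and $g(u)=0$. With $\bar x(t):=e^{(t-t^*)F}\iota(\xi)$, put

$$
x(t):=\bar x(t)+\frac{\tau(t)^2}{\tau(0)^2}\big(x(0)-\bar x(0)\big),\qquad\rho(t):=\rho(0)\frac{\tau(t)}{\tau(0)} .
$$

We have $t^*-t\le\tau$, $\ \tau/2\le\rho\le1$ and $|\dot\rho|\le4$. Both $|x-\iota(\xi)|$ and $|\dot x-Fx|$ are at most $C\tau$, with $C$ depending only on $F$ and $X$. Since $\iota(\xi)\in X$, this arc is admissible for large $M'$.

After $t^*$, follow an optimal trajectory of the linear problem, with $\rho=0$. It satisfies

$$
|x-\iota(\xi)|\le C'\min(t-t^*,1)\le2C'|\tau|,
$$

with $C'$ depending only on $F,G,X,U$. So it too is admissible for large $M'$, and the total cost is $e^{-\lambda t^*}W(\xi)$.

The choice of $M'$ does not depend on $W$ or $\lambda$. Hence (A2) holds for all $\lambda$ beyond some $\lambda_0\ge1$. Conditions (A1) and (A3) hold after adding a ball constraint. If $W$ is lower semicomputable, then $\iota$, and with it the whole OCP, is rational. ∎

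For feedback design, [1] solves an averaged LP in which $\phi(x_0)$ is replaced by $\int\phi\,d\mu_0$, with $\mu_0$ uniform on a set of initial states. Apply Theorem IV.3 with $W\equiv\Omega$ and $\mu_0$ uniform on $X_0$. The averaged value is a nonzero computable multiple of $\Omega$, while the averaged relaxations give computable lower bounds. Their error therefore admits no computable bound that tends to zero.

We end with an example. Let $d=1$, and let $W$ be the indicator function of the complement of the Smith-Volterra-Cantor set, which is nowhere dense and has measure $\frac12$. The complement is a computable union of rational open intervals, so $W$ is lower semicomputable. Theorem IV.3 yields a rational bilinear problem that satisfies all the assumptions of [1], and whose value function is discontinuous on half of the volume of $X_0$. By Theorem II.1, the hierarchy nevertheless converges at every point of $X_0$.
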